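# A Short Proof of the Tight Approximation Guarantee for Separable Assignment Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *separable assignment problem* (SAP), items are distributed among bins. Item $j$ earns $f_{ij}$ in bin $i$, each bin has its own downward-closed family of feasible sets, and the total value is to be maximized. Fleischer, Goemans, Mirrokni, and Sviridenko proved that a polynomial-time $\beta$-approximation algorithm for packing one bin yields a polynomial-time $((1-\frac1e)\beta)$-approximation algorithm for SAP.

We give an elementary proof. The bins bid in turn, and each item keeps a running average of its bids as a price. From one coupling and one recurrence we obtain

1. A polynomial-time $(1-e^{-\beta})$-approximation algorithm under the same hypothesis, for every $0<\beta\le 1$. This ratio is at least $(1-\frac1e)\beta$, and no $\epsilon$ is lost.
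2. A polynomial-time $(1-\frac1e)$-approximation algorithm when the single-bin problem has a fully polynomial approximation scheme, as it does for the generalized assignment problem.

The proof uses no linear programming, submodular maximization, or continuous-time process.

## 1 Introduction

An instance of SAP has a set $U$ of $n$ bins, a set $H$ of $m$ items, and a rational value $f_{ij}$ for each bin $i$ and item $j$. Bin $i$ comes with a nonempty family $\mathcal I_i\subseteq 2^H$ that is closed under taking subsets. We seek disjoint sets $S_i\in\mathcal I_i$ maximizing $\sum_i\sum_{j\in S_i}f_{ij}$, and we write OPT for the maximum.

The families are accessed through the *single-bin subproblem*: given a bin $i$ and weights $w_j\ge0$, find a set in $\mathcal I_i$ of maximum weight. A $\beta$-approximation algorithm, where $0<\beta\le1$, returns a set in $\mathcal I_i$ with at least $\beta$ times this weight. Two examples from [9] are the following.

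*Maximum Generalized Assignment Problem (*GAP*):* Items have bin-dependent sizes. A set is feasible for a bin when its total size is within the bin's capacity.

*Capacitated Distributed Caching (*CapDC*):* Items have types, and types have sizes. A set is feasible for a bin when the types occurring in it, each counted once, fit within the bin's capacity.

**Our Results.** The main theorem of Fleischer, Goemans, Mirrokni, and Sviridenko [9, Theorem 2.2] converts a polynomial-time $\beta$-approximation algorithm for the single-bin subproblem into a polynomial-time $((1-\frac1e)\beta)$-approximation algorithm for SAP. We prove it from first principles, with the ratio $1-e^{-\beta}\ge(1-\frac1e)\beta$ (Theorem 2.2). The case $\beta=1$ is included, and $\beta$ need not be constant. We also recover their ratio of exactly $1-\frac1e$ when the subproblem has an FPTAS (Theorem 2.3). Their hardness results and their extensions beyond SAP are not treated here.

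The algorithm runs for $T$ rounds. In each round, every bin bids on an approximately best set at the current prices. Each bid moves the item's price a fraction $\delta$ of the way toward the bid. At the end, every bin keeps one of its $T$ sets at random. The analysis rests on two facts.

1. If each bid is marked with probability $\delta$, then the price of an item is the expected value of its last marked bid. This lets us compare the prices with the value of the output.
2. Each round divides the gap between OPT and the sum of the prices by at least $1+\beta\delta$.

The natural step $\delta=1/T$ gives a ratio within $O(1/T)$ of $1-e^{-\beta}$. To remove this loss we take the slightly longer step $\delta=1/(T-1)$. The prices then exceed the target by a term of order $\beta\delta$, while the comparison with the output costs only $nm\delta^2$, both relative to OPT.

**Previous Work.** The proof in [9] starts from an exponential-size linear program. It runs the ellipsoid method on the dual with approximate separation, recovers a primal solution, and analyzes the rounding by the arithmetic-geometric mean inequality.

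Calinescu, Chekuri, Pál, and Vondrák [2] obtain the ratio $(1-\epsilon)(1-e^{-\beta})$. They apply the continuous greedy algorithm to a submodular function on an exponential-size ground set. Ganz Rozenman, Kulik, Schwartz, and Singh [10] reach the same ratio with a fast algorithm that needs no rounding. They use the same reduction, gradients of the multilinear extension, a non-homogeneous Poisson process, and a swap procedure designed for SAP. Both results imply the theorem of [9] for fixed $\beta<1$, but as stated they lose an $\epsilon$ at $\beta=1$.

For GAP, Fadaei and Bichler [6] obtain $1-\frac1e-\epsilon$ by fractional local search on a concave objective. Feige and Vondrák [7] exceed $1-\frac1e$ by a small constant.

Several of our ingredients are borrowed.

- The closest algorithm is TabularGreedy of Golovin, Krause, and Streeter [11]. It also fills a table in round-robin order and then draws one entry per position. It selects entries by expected marginal value, and in our notation its stated ratio is $1-(1-\frac1T)^T-\binom n2/T$.
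- Our final step is the rounding rule of [9].
- The recurrence in Lemma 2.2 has the form used by Badanidiyuru and Vondrák [1] for the multilinear extension.
- Exponentially weighted averages serve as prices in online allocation, in the work of Feldman, Korula, Mirrokni, Muthukrishnan, and Pál [8] and of Devanur, Huang, Korula, Mirrokni, and Yan [4].
- The comparison of probabilities in Lemma 2.1(i) is a discrete form of the inequality $1-e^{-y}\le y$ behind Poisson rounding [5, 6].
- With $T=\delta=1$, the algorithm is essentially that of Cohen, Katzir, and Raz [3].

Our contribution lies in two observations. A single running average per item can replace all computation of gradients and expected marginal values. A slightly longer step then makes the guarantee exact.

## 2 Price-Based Approximation Algorithms

We first describe the algorithm and prove the main theorem. We then record two further consequences of the same lemmas.

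### 2.1 Separable Assignment Problems

**The Algorithm.** The parameters are a positive integer $T$ and a step $\delta\in(0,1]$.

1. Set $p_j=0$ for every item $j$.
2. For $t=1,\dots,T$, and within round $t$ for each bin $i$ in turn:

   (a) Run the single-bin algorithm for bin $i$ with weights $w_j=\max(0,f_{ij}-p_j)$. Remove the items of weight zero from its answer, and call the resulting set $S_i^t$.

   (b) For each $j\in S_i^t$, replace $p_j$ by $(1-\delta)p_j+\delta f_{ij}$.
3. Independently for each bin $i$, draw $t_i$ uniformly from $\{1,\dots,T\}$ and give the set $S_i^{t_i}$ to bin $i$. An item given to several bins stays in one of them with the largest $f_{ij}$.

The output is feasible because each $\mathcal I_i$ is closed under taking subsets.

When $j\in S_i^t$, we say that bin $i$ *bids* $f_{ij}$ on item $j$. This bid raises $p_j$ by $\delta w_j>0$, so prices are nonnegative and never decrease. Every bid is positive, since it exceeds the current price. Every bid is also at most OPT, since placing $j$ alone in bin $i$ is feasible.

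**Rounding the Bids.** Let $V_j$ be the value that item $j$ earns in the output, with $V_j=0$ if it is unassigned.

LEMMA 2.1. *Let $p_j$ be the final price of item $j$.*

*(i) If $\delta=1/T$, then $\mathbf E[V_j]\ge p_j$.*

*(ii) If $T\ge2$ and $\delta=1/(T-1)$, then $\mathbf E[V_j]\ge p_j-n\delta^2\,\mathrm{OPT}$.*

*Proof.* Consider the sequence of bids on $j$ made in Step 2. Mark each bid independently with probability $\delta$. Let $L$ be the last marked bid, or $0$ if none is marked. Appending a bid $b$ to the sequence changes $\mathbf E[L]$ to $(1-\delta)\mathbf E[L]+\delta b$. This is exactly the price update, so $p_j=\mathbf E[L]$.

Let $A$ be the set of bins with a marked bid, and let $B=\{i: j\in S_i^{t_i}\}$. For a set $X$ of bins that bid on $j$, put $M(X)=\max_{i\in X}f_{ij}$, with $M(\emptyset)=0$. Then $L\le M(A)$ and $V_j=M(B)$.

Suppose bin $i$ bids $c_i$ times on $j$. Each of the sets $A$ and $B$ includes the bins independently, with respective probabilities
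$$a_i=1-(1-\delta)^{c_i}\qquad\text{and}\qquad b_i=c_i/T.$$
We may therefore generate them together. Take independent uniform $u_i\in[0,1]$, and put $A=\{i:u_i<a_i\}$ and $B=\{i:u_i<b_i\}$. Since $M$ is monotone and takes values in $[0,\mathrm{OPT}]$,
$$p_j-\mathbf E[V_j]\ \le\ \mathbf E[M(A)-M(B)]\ \le\ \mathrm{OPT}\cdot\Pr[A\not\subseteq B]\ \le\ \mathrm{OPT}\sum_{i\in U}\max(0,a_i-b_i).$$

In case (i), the union bound gives $a_i\le c_i\delta=b_i$. In case (ii), $T\delta(1-\delta)=(1+\delta)(1-\delta)\le1$, and so
$$a_i=\sum_{k=0}^{c_i-1}\delta(1-\delta)^k\ \le\ \delta^2+c_i\,\delta(1-\delta)\ \le\ \delta^2+b_i.$$
Here the term with $k=0$ equals $\delta^2+\delta(1-\delta)$, and every later term is at most $\delta(1-\delta)$. ∎

**Bounding the Prices.** Let $p_j^t$ be the price of $j$ at the end of round $t$. Put $P_t=\sum_{j\in H}p_j^t$, with $P_0=0$.

LEMMA 2.2. *If Step 2(a) uses a $\beta$-approximation algorithm, then $P_T\ge\big(1-(1+\beta\delta)^{-T}\big)\mathrm{OPT}$.*

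*Proof.* Let $(O_i)_{i\in U}$ be an optimal assignment. In round $t$, bin $i$ faces a price of at most $p_j^t$ on each item $j$, and $O_i$ is feasible for it. Its turn therefore raises the sum of the prices by
$$\delta\sum_{j\in S_i^t}w_j\ \ge\ \beta\delta\sum_{j\in O_i}w_j\ \ge\ \beta\delta\sum_{j\in O_i}(f_{ij}-p_j^t).\tag{2.1}$$
The sets $O_i$ are disjoint and the prices are nonnegative, so summing over the bins gives
$$P_t-P_{t-1}\ \ge\ \beta\delta\,(\mathrm{OPT}-P_t).$$
Equivalently, $\mathrm{OPT}-P_t\le(\mathrm{OPT}-P_{t-1})/(1+\beta\delta)$. The lemma follows by induction on $t$. ∎

**Choosing the Step.** We now combine the two lemmas.

THEOREM 2.1. *Suppose Step 2(a) uses a $\beta$-approximation algorithm, $T\ge1+24nm/\beta$, and $\delta=1/(T-1)$. Then the output has expected value at least $\big(1-e^{-\beta}+\frac{\beta\delta}{24}\big)\mathrm{OPT}$.*

*Proof.* By Lemma 2.1(ii), summed over the items, and Lemma 2.2, the expected value is at least
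$$\big(1-(1+\beta\delta)^{-T}-nm\delta^2\big)\mathrm{OPT}.\tag{2.2}$$
We have $T\delta=1+\delta$ and $\delta\le\frac13$. Using $\ln(1+x)\ge x-x^2/2$ for $x\ge0$, and $\beta\le1$, we get
$$T\ln(1+\beta\delta)\ \ge\ \beta(1+\delta)(1-\delta/2)\ \ge\ \beta+\beta\delta/3.$$
On $[0,\frac43]$ the derivative of $e^{-x}$ is below $-\frac14$. Hence
$$(1+\beta\delta)^{-T}\ \le\ e^{-\beta-\beta\delta/3}\ \le\ e^{-\beta}-\beta\delta/12.$$
The choice of $T$ gives $nm\delta^2\le\beta\delta/24$. Substituting both bounds in (2.2) proves the theorem. ∎

THEOREM 2.2. *Let $0<\beta\le1$. If the single-bin subproblem has a polynomial-time $\beta$-approximation algorithm, then* SAP *has a polynomial-time approximation algorithm with ratio $1-e^{-\beta}\ge(1-\frac1e)\beta$. It is deterministic if the single-bin algorithm is.*

*Proof.* The inequality between the two ratios holds because $1-e^{-x}$ is concave and agrees with $(1-\frac1e)x$ at $x=0$ and $x=1$.

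If $\beta\ge1/m$, apply Theorem 2.1 with $T=1+24nm^2$. (For constant $\beta$, $T=O(nm)$ suffices.) The algorithm makes $nT$ single-bin calls and $O(nmT)$ arithmetic operations. Let $D$ be the least common denominator of the $f_{ij}$. Every price is an integer multiple of $1/(D(T-1)^{nT})$ and lies between $0$ and $\max_{i,j}|f_{ij}|$. Thus all numbers have polynomial length.

To derandomize Step 3, fix $t_1,\dots,t_n$ one at a time, each time maximizing the conditional expected value. These expectations are explicit. Given the choices so far, the bins receive item $j$ independently, with known probabilities $y_i$. If the bins are listed by nonincreasing $f_{ij}$, then item $j$ contributes $\sum_i f_{ij}\,y_i\prod_{h<i}(1-y_h)$.

If $\beta<1/m$, the best assignment of at most one item already has value at least $\mathrm{OPT}/m\ge(1-e^{-\beta})\mathrm{OPT}$. We can find it because $\{j\}\in\mathcal I_i$ exactly when the single-bin algorithm, given weight $1$ on $j$ and $0$ elsewhere, returns a set containing $j$. Returning the better of the two assignments covers both cases without knowledge of $\beta$. ∎

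**Subproblems with an FPTAS.** For GAP, the single-bin subproblem is a knapsack problem on the items. For CapDC, it is a knapsack problem on the types, where the profit of a type is the total weight of its items. Knapsack has a $(1-\epsilon)$-approximation algorithm running in time polynomial in the input length and $1/\epsilon$ [12]. The extra term in Theorem 2.1 absorbs this $\epsilon$, much as the slack in the rounding bound does in [9, Theorem 2.4], where the observation is credited to Yuster.

THEOREM 2.3. *If the single-bin subproblem has an FPTAS, then* SAP *has a polynomial-time $(1-\frac1e)$-approximation algorithm. This applies in particular to* GAP *and* CapDC.

*Proof.* Take $T=1+48nm$ and $\delta=1/(T-1)$, and run the FPTAS with $\beta=1-\delta/48$. Since $\beta\ge\frac12$, Theorem 2.1 applies and gives the ratio
$$1-e^{-\beta}+\frac{\beta\delta}{24}\ \ge\ \Big(1-\frac1e\Big)\Big(1-\frac{\delta}{48}\Big)+\frac{\delta}{48}\ \ge\ 1-\frac1e.$$
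The running time and derandomization are as in Theorem 2.2. ∎

### 2.2 Extensions

**Fewer Rounds.** If a small loss is acceptable, the number of rounds need not depend on the instance.

THEOREM 2.4. *Suppose Step 2(a) uses a $\beta$-approximation algorithm, $T\ge1$, and $\delta=1/T$. Then the algorithm makes $nT$ single-bin calls, and its output has expected value at least*
$$\big(1-(1+\beta/T)^{-T}\big)\mathrm{OPT}\ \ge\ \Big(1-e^{-\beta}-\frac1{2T}\Big)\mathrm{OPT}.$$

*Proof.* The first bound follows from Lemmas 2.1(i) and 2.2. The second holds because $T\ln(1+\beta/T)\ge\beta-\beta^2/(2T)$ and $e^{-x}$ is $1$-Lipschitz for $x\ge0$. ∎

For $T=1$, Step 3 makes no random choice and the ratio is $\frac{\beta}{\beta+1}$, as in [3]. This is the guarantee of the local search algorithm of [9], without its $\epsilon$.

**Comparison with the Linear Program.** The relaxation in [9] has variables $X_i^S\ge0$ for $S\in\mathcal I_i$. Its constraints are $\sum_S X_i^S=1$ for each bin $i$ and $\sum_i\sum_{S\ni j}X_i^S\le1$ for each item $j$. It maximizes $\sum_{i,S}X_i^S\sum_{j\in S}f_{ij}$. Let $\mathrm{LP}\ge\mathrm{OPT}$ be its optimal value.

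Theorems 2.1 and 2.4 remain true with LP in place of OPT. Indeed, (2.1) holds with any $S\in\mathcal I_i$ in place of $O_i$. Multiply it by $X_i^S$ for an optimal $X$, and sum over $i$ and $S$. This gives $P_t-P_{t-1}\ge\beta\delta(\mathrm{LP}-P_t)$, and the remaining steps are unchanged.
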